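# Optimal Data Schedules and the Price of Few Stages for Linear Regression under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in what order SGD should see its source and target data, in linear regression with covariate shift and an optional random model shift. When the source and target covariances commute, three stages of training suffice. On every instance with bounded signal-to-noise ratio, a two-parameter family of three-stage schedules matches every choice of data order, mixture, batch size and stepsize, up to a constant factor in risk and a logarithmic factor in sample size. Two stages can be polynomially worse. Even without model shift, pretraining-finetuning can have risk $N^{-1/2}$ with $N$ target data and unlimited source data, where replaying source data attains $1/N$ up to logarithms. When the covariances do not commute, no fixed number of stages suffices. For a signal of size $\rho$ and a model shift of size $\tau$, the worst-case price of using only $p\ge4$ stages, relative to the Bayes optimal estimator, is $1+\rho/(\tau\sqrt p)$ up to logarithms.

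## 1 Introduction

A learner with plentiful source data and scarce target data has to decide how to feed them to its optimizer. It can pretrain on the source and finetune on the target, train on a mixture, replay source data during finetuning, or insert further stages. Each choice also interacts with the stepsize schedule.

Wu et al. (2022) gave a sharp, instance-dependent analysis of one such choice, pretraining-finetuning with geometrically decaying stepsizes, for linear regression under covariate shift. For commuting covariances they compared it with training on a single domain, and they left model shift as an open direction. Their bounds say how well this schedule performs. They do not say whether it is the right schedule.

This paper optimizes over *all* single-pass schedules. We call a stretch of training on one fixed mixture a *stage*, and we determine how many stages are needed.

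- **Commuting covariances need three stages.** We prove an instance-wise lower bound for every schedule and match it with an explicit *window schedule* (Theorems 1 and 2). With $K$ domains, the window schedule has at most $2K-1$ stages and $K$ tuning parameters. For two domains, two stages can lose a factor $N^{1/5}$ (Theorem 8).
- **Pretraining-finetuning is not optimal.** Under pure covariate shift, it can lose a factor $\sqrt N$ against finetuning with replay, however it is tuned (Example 7).
- **Non-commuting covariances need about $\rho^2/\tau^2$ stages.** Alternating between source and target in $p$ stages comes within a factor $1+\rho/(\tau\sqrt p)$ of the Bayes risk, up to a logarithm (Theorem 5). No $p$-stage schedule does better in the worst case, even if it is tuned to the instance and given unlimited source data (Theorem 6).

**Notation.** We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. Between symmetric matrices they refer to the positive semi-definite (PSD) order $\preceq$. We set $\|v\|_A^2:=v^\top Av$. No constant depends on the dimension.

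### 1.1 Additional Related Work

**Data Schedules.** Kotha and Liang (2026) observed that replaying pretraining data can improve the *target* loss. The closest theoretical work is by Wen et al. (2026), who derive a three-stage optimum in a diffusion model of SGD. Their result fixes a linearly decaying stepsize and assumes a power-law spectrum. It also assumes that each feature either has the same variance in both domains or occurs in only one. We treat SGD itself, arbitrary spectra and model shift, and we optimize data order and stepsizes jointly. Deng and Kpotufe (2025) give an adaptive mixed-sample SGD that attains the better of the source-only and target-only rates. We know of no earlier tight bound on the number of stages.

**Optimal Estimators.** Lei et al. (2021), Zhang et al. (2022) and Liu et al. (2025) construct minimax or near-minimax estimators from the covariance matrices. Shabanzadeh et al. (2026) analyze a two-step ridge analogue of pretraining-finetuning. Our question is what plain SGD can achieve through its schedule.

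**Techniques.** We compare algorithms by sample inflation, as in Zou et al. (2021), and our stepsizes decay geometrically, as in Ge et al. (2019). Lemma A.1 adapts an induction of Jain et al. (2017). Proposition 4 is a standard Gaussian computation; compare Pathak et al. (2024). The fact that several gradient steps on one task cap its effective curvature, and so act like a hierarchical prior, is known from meta-learning and federated learning (Grant et al., 2018; Charles and Konečný, 2021). Nearly parallel tasks also drive the forgetting bounds of Evron et al. (2022).

## 2 Problem Setup

**Domains.** There are $K$ domains $k=0,\dots,K-1$, and domain $0$ is the target. A sample from domain $k$ satisfies
$$y=x^\top(w^*+\delta_k)+\epsilon,\qquad x\in\mathbb R^d,\qquad \mathbb E[xx^\top]=G_k .$$
The noise $\epsilon$ is independent of $x$ and has mean zero. We rescale $y$ so that the noise has variance $1$.

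The parameter $w^*$ may be fixed or random. The model shift $\delta_k$ has mean zero and covariance $\tau_k^2I$, with $\tau_0=0$. The shifts, $w^*$ and the pairs $(x,\epsilon)$ are mutually independent. Setting every $\tau_k=0$ gives the well-specified covariate shift model of Wu et al. (2022).

We write $H:=G_0$. When $K=2$ we also write $G:=G_1$, $\delta:=\delta_1$ and $\tau:=\tau_1$.

**Risk.** We measure an estimator by $\mathrm{Risk}:=\mathbb E\|\hat w-w^*\|_H^2$, which is twice its expected target excess risk.

**Schedules.** SGD starts from $w_0=0$ and outputs its last iterate $\hat w$. Step $t$ takes a bounded, possibly empty, batch $\mathcal B_t$ of fresh samples and sets
$$w_t=w_{t-1}-\sum_{i\in\mathcal B_t}\gamma_i\,x_i(x_i^\top w_{t-1}-y_i),\qquad\gamma_i\ge0 .$$
A *schedule* prescribes the batch sizes, and the domain and stepsize of each sample. These choices may be random, independently across steps and independently of the data and parameters.

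Let $h_{t,k}$ be the expected sum of the stepsizes that step $t$ gives to domain $k$, and put
$$\bar G_t:=\sum_kh_{t,k}G_k,\qquad T_k:=\sum_th_{t,k}.$$
We call $T=(T_k)_k$ the *total weights*. A schedule has *budgets* $n_k\ge1$ if it uses at most $n_k$ samples from domain $k$ in expectation. When $K=2$ we write $N:=n_0$ and $M:=n_1$.

**Definition 1 (Stage).** A stage is a run of consecutive steps whose vectors $(h_{t,k})_k$ are multiples of one fixed vector.

Within a stage, SGD thus trains on one fixed weighted loss, while stepsize and batch size vary freely. Joint training has one stage and pretraining-finetuning has two.

**Assumptions.** The following condition is in force throughout. Gaussian covariates satisfy it with $\alpha=3$.

**Assumption 1 (Fourth moments).** There is $\alpha\ge1$ such that, in each domain, $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(G_kA)G_k$ for every PSD $A$.

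Fix $R^2\ge\alpha\max_k\operatorname{tr}(G_k)$. A schedule is *admissible* if every $\gamma_i\le1/R^2$ and every $\bar G_t\preceq I/2$. This is the usual stable range of stepsizes, and it implies $T_k\le n_k/R^2$.

## 3 Main Results

### 3.1 Commuting Covariances

Suppose the $G_k$ share an orthonormal eigenbasis $(v_i)$. Let $\mu_{k,i}$ be the eigenvalues of $G_k$, and let $\lambda_i:=\mu_{0,i}$. Given budgets and total weights, define
$$a_{k,i}:=T_k\mu_{k,i},\qquad \nu_{k,i}:=\tau_k^2+\frac1{n_k\mu_{k,i}} .$$
Here $a_{k,i}$ measures how much domain $k$ trains direction $i$. The quantity $\nu_{k,i}$ is the squared error with which domain $k$ alone can estimate that direction.

For each $i$, order the domains with $a_{k,i}>0$ by increasing $\nu_{k,i}$, breaking ties arbitrarily. Write $j\prec_ik$ if $j$ comes first. Define
$$V_i:=\max_k\ \nu_{k,i}\,\min\{1,a_{k,i}\}^2\exp\Big(-4\sum_{j\prec_ik}a_{j,i}\Big),$$
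with $V_i=0$ if there is no such domain. Finally, set
$$\mathrm{Bias}(T):=\sum_i\lambda_i\,e^{-4\sum_ka_{k,i}}\,\mathbb E\langle v_i,w^*\rangle^2,\qquad \mathrm{Var}(T):=\sum_i\lambda_iV_i,$$
$$\mathrm{SNR}:=\alpha\max_k\mathbb E\|w^*\|_{G_k}^2+R^2\max_k\tau_k^2 .$$

The quantity $V_i$ describes the order that direction $i$ would prefer, with its most precise domain trained last. Different directions prefer different orders. The following schedule serves all of them at once.

**The Window Schedule.** Given $0\le T_k\le n_k/R^2$, discard the domains with $T_k=0$. Give each remaining domain the window
$$W_k:=[\tau_k^2,\ \tau_k^2+\eta_k],\qquad\eta_k:=T_k/n_k .$$
A clock $\theta$ runs down to zero, and domain $k$ is active while $\theta\in W_k$.

To be precise, cut $\bigcup_kW_k$ into short cells, none of which has a window endpoint in its interior. Take one step per cell, from the top down. In the cell $[\theta_t,\theta_t+\Delta_t]$, draw at most one sample. It comes from active domain $k$ with probability $\pi_{t,k}$ and then has stepsize $\gamma_{t,k}$, where
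$$\gamma_{t,k}:=\frac{\theta_t-\tau_k^2+\eta_k/n_k}{4},\qquad\pi_{t,k}:=\frac{3n_k\Delta_t}{\gamma_{t,k}} .$$
The cells are taken short enough that $\sum_k\pi_{t,k}\le1$. This schedule, $\mathrm{Window}(T)$, depends on neither the covariances nor $w^*$.

**An Upper Bound.**

**Theorem 1.** $\mathrm{Window}(T)$ is admissible, has at most $2K-1$ stages, and has budgets $13n_k\log(1+n_k)$. If the covariances commute, then for an absolute constant $C$,
$$\mathrm{Risk}\le\mathrm{Bias}(T)+CK^3(1+\mathrm{SNR})\,\mathrm{Var}(T).$$

**A Lower Bound.**

**Theorem 2.** If the covariances commute, every admissible schedule with budgets $(n_k)$ and total weights $T$ satisfies
$$\mathrm{Risk}\ge\mathrm{Bias}(T)+\frac{\mathrm{Var}(T)}{4K}.$$

**Implication for Schedule Design.** The two theorems together give the following.

**Corollary 3.** Let $\mathcal S$ be any admissible schedule, with budgets $(n_k)$ and total weights $T$. On every instance with commuting covariances,
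$$\mathrm{Risk}(\mathrm{Window}(T))\lesssim K^4(1+\mathrm{SNR})\,\mathrm{Risk}(\mathcal S).$$

The search over all schedules therefore reduces to a search over $K$ numbers, at a logarithmic cost in samples. In the same sense, $\min_T\{\mathrm{Bias}(T)+\mathrm{Var}(T)\}$ is the best risk that SGD can achieve on the instance.

### 3.2 Non-Commuting Covariances

Now let $K=2$, with $G$ and $H$ arbitrary. Suppose that $\mathbb E[w^*w^{*\top}]\preceq\rho^2I$ and $0<\tau\le\rho$. The condition on $w^*$ covers every fixed vector with $\|w^*\|_2\le\rho$. Define
$$J_s(A):=A(I+sA)^{-1},\qquad P:=\big(\rho^{-2}I+NH+J_{\tau^2}(MG)\big)^{-1}.$$
Our benchmark is $\operatorname{tr}(HP)$, which limits all estimators.

**Proposition 4.** If $w^*\sim\mathcal N(0,\rho^2I)$ and $\delta,\epsilon$ are Gaussian, every estimator with budgets $(N,M)$ has $\mathrm{Risk}\ge\operatorname{tr}(HP)$.

**An Upper Bound.**

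**Theorem 5.** For every integer $1\le m\le\rho^2/\tau^2$, there is an admissible schedule with budgets $(N,M)$ and $2m+2$ stages such that, for all $G$ and $H$,
$$\mathrm{Risk}\lesssim(1+R^2\rho^2)\,\log(e\max\{M,N\})\cdot\frac{\rho}{\tau\sqrt m}\cdot\operatorname{tr}(HP).$$
The schedule alternates between source-only and target-only stages. It depends only on $(M,N,R,\rho,\tau,m)$.

**A Lower Bound.** By rescaling the covariates we may take $\rho=1$.

**Theorem 6.** Let $p\ge1$ and $0<\tau\le1/(20\sqrt p)$. There are Gaussian covariates with $R^2=6$, budgets $N\le M\le\tau^{-5}$, and a unit vector $w^\circ$ with the following property. Whether $w^*=w^\circ$ or $w^*\sim\mathcal N(0,I)$, every admissible schedule with at most $p$ stages and target budget $N$ satisfies
$$\mathrm{Risk}\gtrsim\frac1{\tau\sqrt p}\cdot\operatorname{tr}(HP),$$
regardless of its source budget.

For bounded $R^2\rho^2$ and $p\ge4$, the worst-case price of $p$ stages is thus $1+\rho/(\tau\sqrt p)$ up to logarithms. In particular, about $\rho^2/\tau^2$ stages are necessary and sufficient for SGD to reach the Bayes risk up to logarithms. For fixed $p$, the loss in Theorem 6 is of order $N^{1/4}$. Since the theorem holds for a fixed $w^*$, Corollary 3 fails without commutativity.

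## 4 Discussions

Throughout this section $K=2$.

**The Power of Three Stages.** The target window is $[0,\eta_0]$ and the source window is $[\tau^2,\tau^2+\eta_1]$. Suppose the source window reaches higher. Then the window schedule takes one of three familiar forms.

| Model shift | Window schedule |
|---|---|
| $\tau=0$ | pretrain, then finetune with replay to the end |
| $0<\tau^2<\eta_0$ | pretrain, train on a mixture, then finetune |
| $\tau^2\ge\eta_0$ | pretrain, then finetune |

If the target window reaches higher, the first stage uses target data instead. In the mixed stage, the domains are weighted in proportion to their budgets. Replay stops when the target stepsize has decayed to the order of $\tau^2$. Applying Corollary 3 to the schedule of Theorem 5 shows that, for commuting covariances, three stages also reach the Bayes risk up to logarithms.

**The Limitation of Pretraining-Finetuning.** Finetuning may be needed for a feature that the source lacks. Without replay, it then overwrites features that the source had estimated more accurately.

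**Example 7.** Let $g$ be a large integer, $N=g^2$, $M=g^3$ and $\tau=0$. Take Gaussian covariates with
$$H=g^{-1}I_{g+1},\qquad G=\operatorname{diag}(0,g^{-1}I_g),\qquad w^*=(1,0,\dots,0)^\top .$$
A window schedule, with budgets $O(N\log N)$ and $O(M\log M)$, has $\mathrm{Risk}\lesssim1/N$. In contrast, let $\zeta\ge1$ and consider any admissible schedule with target budget $\zeta N$ in which all source steps precede all target steps. It has $\mathrm{Risk}\ge1/(2\zeta\sqrt N)$, regardless of its source budget.

**The Limitation of Two Stages.** With model shift, even two arbitrary mixtures are not enough.

**Theorem 8.** Let $g$ be a large integer, $N=g^5$ and $M=g^7$. There is a commuting Gaussian instance with $\mathrm{SNR}\lesssim1$ on which a window schedule has $\mathrm{Risk}\lesssim1/N$. On the same instance, for every $\zeta\ge1$, every admissible schedule with at most two stages and budgets $(\zeta N,\zeta M)$ has $\mathrm{Risk}\gtrsim N^{-4/5}/\zeta$.

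In both statements, taking $\zeta$ logarithmic gives the competitor as much data as the window schedule.

## 5 Concluding Remarks

The right schedule for transfer depends on whether the two domains share eigenvectors. If they do, three stages are enough for every instance, and some instances need all three. If they do not, the number of stages needed grows as the squared ratio of signal to model shift. Several questions remain.

**High Signal-to-Noise Ratio.** Like those of Wu et al. (2022), our upper and lower bounds match only for bounded signal-to-noise ratio.

**Unknown or Structured Shift.** Our schedules use the sizes $\tau_k$, and Corollary 3 averages over an isotropic shift. Other shift geometries may call for other schedules.

**Richer Algorithms.** Our lower bounds for SGD do not cover data reuse, iterate averaging, momentum, or schedules that react to the observed data.

## Appendix A Preliminaries

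Let $e_t:=w_t-w^*$ and $\bar e_t:=\mathbb E[e_t\mid w^*,(\delta_k)_k]$. We omit the index $t$ for final values. Since the steps are independent,
$$\bar e_t=(I-\bar G_t)\bar e_{t-1}+\sum_kh_{t,k}G_k\delta_k,\qquad\bar e_0=-w^*. \tag{1}$$
The error $e_t$ obeys the same recursion with an added martingale difference $\xi_t$. Hence $\mathbb E[e_te_t^\top]=\mathbb E[\bar e_t\bar e_t^\top]+C_t$, where
$$C_t=(I-\bar G_t)C_{t-1}(I-\bar G_t)+\mathbb E[\xi_t\xi_t^\top],\qquad C_0=0. \tag{2}$$

**Lemma A.1.** Suppose each step uses at most one sample, with stepsize $\gamma_{t,k}\le1/(2R^2)$ if the sample comes from domain $k$. Then the schedule is admissible. If moreover $\alpha\,\mathbb E\|\bar e_t-\delta_k\|_{G_k}^2\le S$ for all $t,k$, then
$$\mathbb E[\xi_t\xi_t^\top]\preceq2(1+S)\sum_k\gamma_{t,k}h_{t,k}G_k .$$

*Proof.* Admissibility follows from $\sum_kh_{t,k}\le1/(2R^2)$ and $G_k\preceq R^2I$. Bounding the covariance of an update by its second moment and using Assumption 1 gives
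$$\mathbb E[\xi_t\xi_t^\top]\preceq\sum_k\gamma_{t,k}h_{t,k}\big(1+S+\alpha\operatorname{tr}(G_kC_{t-1})\big)G_k .$$
So the claim holds at step $t$ if $C_{t-1}\preceq(1+S)R^{-2}I$. In that case (2) yields
$$C_t\preceq(1+S)R^{-2}\big((I-\bar G_t)^2+\bar G_t\big)\preceq(1+S)R^{-2}I,$$
which completes the induction. ∎

Next, let $v$ be a unit eigenvector of every $G_k$, with eigenvalues $\mu_k$. For an admissible schedule, $u_t:=\sum_kh_{t,k}\mu_k$ is at most $1/2$. Define the *shares*
$$\varphi:=\prod_t(1-u_t),\qquad c_k:=\sum_th_{t,k}\mu_k\prod_{t'>t}(1-u_{t'}).$$
They are nonnegative and satisfy $\varphi+\sum_kc_k=1$. With $a:=\sum_tu_t$, we have
$$e^{-2a}\le\varphi\le e^{-a},\qquad\langle v,\bar e\rangle=-\varphi\langle v,w^*\rangle+\sum_kc_k\langle v,\delta_k\rangle. \tag{3}$$

**Lemma A.2.** Every admissible schedule with budgets $(n_k)$ satisfies
$$\mathbb E\langle v,e\rangle^2\ge\varphi^2\,\mathbb E\langle v,w^*\rangle^2+\sum_{k:\mu_k>0}c_k^2\Big(\tau_k^2+\frac1{n_k\mu_k}\Big).$$

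*Proof.* By (3), it suffices to show $\mathbb E\langle v,e-\bar e\rangle^2\ge\sum_kc_k^2/(n_k\mu_k)$.

Let $Z_{t,k}$ be the sum of $\epsilon_i\langle v,x_i\rangle$ over the samples of domain $k$ used up to step $t$. The final values $Z_k$ are uncorrelated and have mean zero given the parameters. They also satisfy $\mathbb EZ_k^2\le n_k\mu_k$. Since each step uses fresh samples,
$$\mathbb E[e_tZ_{t,k}]=(I-\bar G_t)\,\mathbb E[e_{t-1}Z_{t-1,k}]+h_{t,k}\mu_kv .$$
Hence $\mathbb E[\langle v,e-\bar e\rangle Z_k]=c_k$, and Bessel's inequality gives the claim. ∎

## Appendix B Analysis for Commuting Covariances

We work in one direction $v=v_i$ and drop the index $i$. Domains with $a_k=0$ contribute nothing to the sums below and are ignored. Write $\hat a_k:=\min\{1,a_k\}$ and $a_{\prec k}:=\sum_{j\prec k}a_j$.

### B.1 Upper Bound

Define
$$b_k(\theta):=n_k\mu_k\,\big|W_k\cap[0,\theta]\big|,\qquad B(\theta):=\sum_kb_k(\theta),$$
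where $|\cdot|$ denotes length. The function $b_k$ rises linearly from $0$ to $a_k$ across $W_k$.

**Lemma B.1.** For every $k$ and every $\theta\ge0$, at least one of the following holds:
$$\text{(i)}\quad e^{-4B(\theta)}\le e^4e^{-4a_{\prec k}},\qquad\qquad\text{(ii)}\quad\theta\,e^{-4B(\theta)}\le e^4K^2V .$$

*Proof.* Call $j$ *heavy* if $a_j\ge1/K$. The values $a_j$ of the other domains sum to at most $1$. If every heavy $j\prec k$ has $W_j\subset[0,\theta]$, then $B(\theta)\ge a_{\prec k}-1$, which is (i).

Otherwise, let $j$ be the first heavy domain in the order $\prec$ with $W_j\not\subset[0,\theta]$. Then $B(\theta)\ge a_{\prec j}-1+b_j(\theta)$. Since $\theta$ lies below the top of $W_j$,
$$\theta\le\tau_j^2+\frac{b_j(\theta)}{n_j\mu_j}\le\nu_j\,e^{4b_j(\theta)} .$$
Therefore $\theta e^{-4B(\theta)}\le e^4\nu_je^{-4a_{\prec j}}$. As $\hat a_j\ge1/K$, this is at most $e^4K^2V$. ∎

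**Proof of Theorem 1.**

*Stages and budgets.* Active domains have $h_{t,k}=3n_k\Delta_t$. The mixture therefore changes only at window endpoints, so there are at most $2K-1$ stages. We have $\gamma_{t,k}\le\eta_k/2\le1/(2R^2)$, so Lemma A.1 applies.

The condition $\pi_{t,k}\le1$ gives $\Delta_t\le(\theta_t-\tau_k^2+\eta_k/n_k)/12$. Hence
$$\sum_t\pi_{t,k}\le13n_k\int_{W_k}\frac{d\theta}{\theta-\tau_k^2+\eta_k/n_k}=13n_k\log(1+n_k).$$

*Initialization.* The schedule has total weights $3T$, so $\varphi^2\le e^{-4\sum_ka_k}$ by (3).

*Model shift.* When the clock leaves $W_k$, the share of domain $k$ is at most $\min\{1,3a_k\}$. The remaining steps multiply it by at most $e^{-3B(\tau_k^2)}$. Either case of Lemma B.1 at $\theta=\tau_k^2$ then gives
$$\tau_k^2c_k^2\le9\,\tau_k^2\,\hat a_k^2\,e^{-4B(\tau_k^2)}\lesssim K^2V .$$

*Noise.* Applying (3) at time $t$ gives $\mathbb E\langle v,\bar e_t-\delta_k\rangle^2\le\mathbb E\langle v,w^*\rangle^2+2\max_j\tau_j^2$ in every eigendirection. So we may take $S=2\,\mathrm{SNR}$ in Lemma A.1.

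The steps after $t$ contract $v$ by a factor at most $e^{-3B(\theta_t)}$, and $3B$ varies by $u_t\le1/2$ over a cell. By (2),
$$v^\top Cv\lesssim(1+\mathrm{SNR})\sum_k\int_{W_k}\Big(b_k(\theta)+\frac{a_k}{n_k}\Big)e^{-6B(\theta)}d\theta .$$
We have $a_k/n_k=\eta_k\mu_k\le\hat a_k$ and $b_k\le\hat a_ke^{b_k}$. So the $k$-th integral is at most $2\hat a_k\int_{W_k}e^{-5B}d\theta$. We split $W_k$ according to Lemma B.1.

The part where (i) holds contributes at most
$$2e^4\,\hat a_k\,e^{-4a_{\prec k}}\int_{W_k}e^{-b_k(\theta)}d\theta\le2e^4\,\frac{\hat a_k^2}{n_k\mu_k}\,e^{-4a_{\prec k}}\le2e^4V .$$
The part where (ii) holds contributes at most
$$2\int_0^\infty\min\big\{1,(e^4K^2V/\theta)^{5/4}\big\}\,d\theta=10e^4K^2V .$$

Summing over $k$, and then over directions with weights $\lambda_i$, proves the theorem. ∎

### B.2 Lower Bound

**Proof of Theorem 2.** Fix $k$. Split $u_t=u_t'+u_t''$, where $u_t'$ comes from the domains $j\prec k$. Let $z_t$ be the total share, at time $t$, of the domains $j\succeq k$. Then
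$$z_t=(1-u_t'-u_t'')z_{t-1}+u_t''.$$
Since $u_t\le1/2$,
$$\frac{1-u_t''}{1-u_t}=1+\frac{u_t'}{1-u_t}\le e^{2u_t'},\qquad\text{so}\qquad z_t\ge e^{-2u_t'}\big((1-u_t'')z_{t-1}+u_t''\big).$$
Induction on $t$ gives
$$\sum_{j\succeq k}c_j\ge e^{-2a_{\prec k}}\Big(1-\prod_t(1-u_t'')\Big)\ge e^{-2a_{\prec k}}(1-e^{-a_k})\ge\tfrac12\,\hat a_k\,e^{-2a_{\prec k}} .$$
Every $j\succeq k$ has $\nu_j\ge\nu_k$. By the Cauchy–Schwarz inequality,
$$\sum_jc_j^2\nu_j\ge\frac{\nu_k\,\hat a_k^2\,e^{-4a_{\prec k}}}{4K}.$$
Maximize over $k$, insert the result and (3) into Lemma A.2, and sum over directions with weights $\lambda_i$. ∎

## Appendix C Analysis for Non-Commuting Covariances

### C.1 Upper Bound

**Proof of Theorem 5.** Set
$$\kappa:=1+2R^2\rho^2,\qquad L:=2+2\log\max\{M,N\},\qquad A_k:=\frac{n_kG_k}{\kappa L},$$
$$s:=\frac{\rho^2}m,\qquad f:=\tau\sqrt s,\qquad\Gamma:=\frac sf=\frac f{\tau^2}=\frac\rho{\tau\sqrt m}\ge1 .$$
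Note that $\tau^2\le f\le s\le\rho^2$ and $(\rho^2/n_k)A_k\preceq I$.

*Step 1: the schedule.* Fix an integer $\ell\ge\max\{M,N\}^2$. A *block* of domain $k$ with duration $D$ consists of $\ell$ steps. Each step has duration $\Delta=D/\ell$ and weight $h_{t,k}=\Delta n_k/(\kappa L)$, so that $\bar G_t=\Delta A_k$. The schedule has two phases.

1. Run $m$ rounds. A round is a source block of duration $s/2$, a target block of duration $s$, and a source block of duration $s/2$.
2. Run one target block of duration $f$.

This makes $2m+2$ stages.

The *age* $u\le\rho^2$ of a step is the total duration of the steps of its domain, from that step (inclusive) to the end of its phase. The step uses stepsize $\gamma=\max\{u,\rho^2/n_k\}/\kappa\le1/(2R^2)$. It draws one sample with probability $h_{t,k}/\gamma\le1$ and is otherwise empty.

In each phase, the expected number of samples from domain $k$ is at most
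$$\frac{n_k}L\int_0^{\rho^2}\frac{du}{\max\{u,\rho^2/n_k\}}=\frac{n_k(1+\log n_k)}L\le\frac{n_k}2 .$$
So the budgets are respected.

*Step 2: the mean iterate.* Define
$$B_0:=(I-sA_0/\ell)^\ell,\qquad B_1:=(I-sA_1/(2\ell))^\ell,\qquad Q:=B_1B_0B_1 .$$
All three are symmetric with spectrum in $(0,1]$. By (1), one round maps $\bar e$ to $Q\bar e+\Psi\delta$, where $\Psi=(I+B_1B_0)(I-B_1)$.

Using $(I-B_1)^2\preceq I-B_1^2$, we get for every $z$
$$\|\Psi^\top z\|^2\le2\big(\|z\|^2-\|B_1z\|^2\big)+2\big(\|B_0B_1z\|^2-\|Qz\|^2\big)\le2\big(\|z\|^2-\|Qz\|^2\big).$$
Thus $\Psi\Psi^\top\preceq4(I-Q)$. Since $(I-Q)\sum_{i<j}Q^i\preceq I$, after $j$ rounds we have
$$\mathbb E[\bar e\bar e^\top]\preceq\rho^2Q^{2j}+4\tau^2\sum_{i=0}^{j-1}Q^i\preceq5\rho^2I. \tag{4}$$
At any other time, $\bar e_t$ is a contraction applied to such a vector, plus a matrix of norm at most $2$ applied to $\delta$. So Lemma A.1 holds with $S=36R^2\rho^2\lesssim\kappa$. For a step of age $u$ and duration $\Delta$, it gives
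$$\mathbb E[\xi_t\xi_t^\top]\lesssim(u+\rho^2/n_k)\,\bar G_t\preceq u\,\bar G_t+\Delta I. \tag{5}$$

*Step 3: the noise.* First consider the last block of a phase, with domain $k$ and duration $D$. For an eigenvalue $a>0$ of $A_k$, put $x=Da/\ell$. Then
$$\sum_{i=1}^\ell\Big(\frac{iD}\ell+\frac{\rho^2}{n_k}\Big)x(1-x)^{2(i-1)}\le\min\Big\{2D,\frac2a\Big\}.$$
By (2) and (5), such a block contributes to $C$, at the end of its phase, a matrix
$$\lesssim(D^{-1}I+A_k)^{-1}. \tag{6}$$

Now consider the $j$-th round from the end, where all ages are at most $js$. The inequality $\bar G_t\preceq I-(I-\bar G_t)^2$ makes the sum in (2) telescope. So the noise injected in this round, measured at the end of the round, is $\lesssim js(I-Q^2)+sI$.

Let $F:=\sum_{i=1}^mQ^i$. For $q\in[0,1]$ we have $\sum_{i=1}^{m}iq^i(1-q)\le\sum_{i=1}^mq^i$. Hence the rounds $j\ge2$ contribute
$$\lesssim s\sum_{j=2}^mQ^{2(j-1)}\big(j(I-Q^2)+I\big)\lesssim sF .$$
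In the final round, the first two blocks contribute $\lesssim sB_1^2\preceq(s^{-1}I+A_1)^{-1}$, and (6) covers the third block.

Combining these bounds with (4) and $\rho^2Q^{2m}\preceq sF$, the matrix $\Sigma:=\mathbb E[e_te_t^\top]$ at the end of phase 1 satisfies
$$\Sigma\lesssim\tau^2I+(s^{-1}I+A_1)^{-1}+sF. \tag{7}$$

*Step 4: comparison with an information matrix.* Let
$$Y:=\rho^{-2}I+J_{\tau^2}(A_1),\qquad Z:=Y+J_s(A_0).$$
We claim that $\Sigma\lesssim Z^{-1}$. The first two terms of (7) obey this bound, because $Z\preceq3\tau^{-2}I$ and $Z\preceq2(s^{-1}I+A_1)$.

For the third term, the scalar bound $\sum_{i=1}^mq^i\le\min\{m,(q^{-1}-1)^{-1}\}$ gives
$$sF\preceq2\big(\rho^{-2}I+(Q^{-1}-I)/s\big)^{-1}.$$
We bound $Q^{-1}-I$ from below in two ways.

First, $Q\preceq B_1^2\preceq(I+sA_1)^{-1}$. Hence $(Q^{-1}-I)/s\succeq A_1\succeq J_{\tau^2}(A_1)$.

Second, $I-Q=(I-B_1^2)+B_1(I-B_0)B_1$, and for every $z$,
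$$\|z\|_{I-B_0}^2\le2\|B_1z\|_{I-B_0}^2+2\|(I-B_1)z\|^2\le2\|z\|_{I-Q}^2 .$$
Hence $Q^{-1}-I\succeq I-Q\succeq(I-B_0)/2\succeq sJ_s(A_0)/2$.

Together these give $sF\preceq6Z^{-1}$, which proves the claim.

*Step 5: finetuning.* Phase 2 applies the mean map $B:=(I-fA_0/\ell)^\ell$, which satisfies $BA_0B\preceq J_f(A_0)$. By (6),
$$\mathbb E\|e\|_{A_0}^2\lesssim\operatorname{tr}\big(J_f(A_0)Z^{-1}\big)+\operatorname{tr}\big(A_0(f^{-1}I+A_0)^{-1}\big).$$
We have $J_s(A_0)\succeq J_f(A_0)/\Gamma$, and so $Z^{-1}\preceq\Gamma\,(Y+J_f(A_0))^{-1}$. The map
$$X\mapsto\operatorname{tr}\big(X(Y+X)^{-1}\big)=d-\operatorname{tr}\big(Y(Y+X)^{-1}\big)$$
is increasing on PSD matrices, and $J_f(A_0)\preceq A_0$. So the first trace is at most $\Gamma\operatorname{tr}(A_0(Y+A_0)^{-1})$. Since $Y\preceq2\tau^{-2}I=2\Gamma f^{-1}I$, the second trace is at most twice this quantity.

Finally, $A_0$ is a multiple of $H$, and $(Y+A_0)^{-1}\preceq\kappa LP$. Therefore $\mathrm{Risk}\lesssim\kappa L\,\Gamma\operatorname{tr}(HP)$. ∎

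### C.2 Lower Bounds

**Proof of Proposition 4.** Condition on the target and source design matrices $X_0$ and $X_1$. Given $w^*$, the source labels have covariance $I+\tau^2X_1X_1^\top$. So the posterior covariance of $w^*$ is
$$\big(\rho^{-2}I+X_0^\top X_0+J_{\tau^2}(X_1^\top X_1)\big)^{-1}.$$
Matrix inversion is operator convex and decreasing. Consequently $J_s(A)=(I-(I+sA)^{-1})/s$ is operator concave and increasing. By Jensen's inequality, the expected posterior covariance is $\succeq P$. ∎

**Proof of Theorem 6.** The instance has three blocks. Block A forces the end of training to rely on the source. Block B then needs either many switches or a long mixed stage. In block C, a long mixed stage amplifies the model shift.

*Step 1: the instance.* Let $g:=\lfloor1/(10\tau\sqrt p)\rfloor\ge2$, $N:=g^2/\tau^2$ and $M:=gN$. Both covariances are block diagonal. Block A has $H=G=g^{-3}I_g$. Blocks B and C have
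$$H=\begin{pmatrix}r&0\\0&\beta\end{pmatrix},\qquad G=r\begin{pmatrix}1&-\omega\\-\omega&\omega^2\end{pmatrix},$$
with parameters
$$(r_B,\omega_B^2,\beta_B)=(g^{-3},\ g^2\tau^2,\ 0),\qquad(r_C,\omega_C^2,\beta_C)=\big(1,\ \tau^2/g,\ 1/(2N)\big).$$
In both blocks, $r\omega^2=g/N$ and $\omega^2\le1/(100p)$. The traces of $G$ and $H$ are at most $2$. The vector $w^\circ$ has entries $1/\sqrt2$ at the first coordinate of A and the second coordinate of B.

On block A we have $P\preceq(\tau^2+g^3/M)I=2\tau^2I$, so A contributes at most $2/N$ to $\operatorname{tr}(HP)$. Blocks B and C contribute at most the rank of $H$ on them divided by $N$, which is $3/N$. Thus $\operatorname{tr}(HP)\le5/N$, and it suffices to prove $\mathrm{Risk}\gtrsim g/N$.

*Step 2: the constraint imposed by $p$ stages.* Write $h_t:=h_{t,0}$ and $s_t:=h_{t,1}$. For $r\in\{r_B,r_C\}$, define
$$z_t=(1-rh_t-rs_t)z_{t-1}+rs_t,\qquad z_0=0,\qquad F(r):=\sum_trh_tz_{t-1}.$$
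Admissibility gives $z_t\in[0,1]$.

Within a stage, $(s_t,h_t)=q_t(\pi,1-\pi)$ for a fixed $\pi\in[0,1]$. So $z_t-z_{t-1}=rq_t(\pi-z_{t-1})$. The stage therefore adds to $F(r)$ the amount $r\pi(1-\pi)\sum_tq_t$, minus $1-\pi$ times the change in $z$. Summing over stages, there is a number $\Lambda$, independent of $r$, with $|F(r)-r\Lambda|\le p$. Since $\omega_C^2=r_B\omega_B^2$, this implies
$$\omega_C^2F(r_C)\ge\omega_B^2\big(F(r_B)-2p\big)\ge\omega_B^2F(r_B)-1/50. \tag{8}$$

*Step 3: the two-dimensional dynamics.* In either of blocks B and C, start from $(U_0,Y_0)=(0,1)$ and set
$$\begin{aligned}U_t&=(1-rh_t-rs_t)U_{t-1}+rs_tY_{t-1},\\Y_t&=(1-r\omega^2s_t-\beta h_t)Y_{t-1}+r\omega^2s_tU_{t-1}+\beta h_t .\end{aligned}$$
By (1), $\bar e_t$ is linear in $(w^*,\delta)$, and substitution identifies two of its coefficients.

- In block B, the coefficient of the second coordinate of $w^*$ is $-(\omega U_t,Y_t)$.
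- In block C, the coefficient of the first coordinate of $\delta$ is $(U_t,(Y_t-1)/\omega)$.

For both choices of $w^*$, the final values therefore satisfy
$$\mathrm{Risk}\ge\frac g{2N}\,U^2\quad\text{in block B},\qquad\mathrm{Risk}\ge\frac g{2N}\,(1-Y)^2\quad\text{in block C}. \tag{9}$$

By admissibility, all coefficients of the recursion are nonnegative, so $U_t,Y_t\in[0,1]$. Adding $\omega^2$ times its first line to its second and summing over time gives
$$1-Y_t=\omega^2U_t+\omega^2\sum_{t'\le t}rh_{t'}U_{t'-1}-\sum_{t'\le t}\beta h_{t'}(1-Y_{t'-1}). \tag{10}$$
Let $X:=\omega^2\sum_trh_tU_{t-1}$. By (10), $1-\omega^2-X\le Y_t\le1$ for all $t$. Comparing the recursions for $U_t$ and $z_t$ gives $(1-\omega^2-X)z_t\le U_t\le z_t$, and hence
$$(1-\omega^2-X)\,\omega^2F(r)\le X\le\omega^2F(r). \tag{11}$$

*Step 4: three cases.* Let $z$ be the final value of $z_t$ for $r=r_B$. It equals the source share $c_1$ in block A.

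Suppose $z\le1/2$. Then $\varphi+c_0\ge1/2$ in block A. Since $g^{-3}/2\ge g/N$, Lemma A.2 gives
$$\mathrm{Risk}\ge\frac{g^{-3}\varphi^2}2+\frac{g\,c_0^2}N\ge\frac g{8N}.$$

Suppose $z>1/2$ and $\omega_B^2F(r_B)\le1/4$. In block B, (11) gives $X\le1/4$, so $U\ge(1-\omega^2-X)z\ge1/3$. Then (9) gives $\mathrm{Risk}\gtrsim g/N$.

Suppose $\omega_B^2F(r_B)>1/4$. Then (8) gives $\omega_C^2F(r_C)\ge1/8$, and (11) forces $X\ge1/10$ in block C. The target budget gives $\beta_C\sum_th_t\le1/2$. So (10) yields
$$1-Y\ge X-\tfrac12(\omega^2+X)\ge1/25 .$$
Again (9) gives $\mathrm{Risk}\gtrsim g/N$. ∎

## Appendix D Proofs for the Discussions

In both instances below the traces are at most $2$, so we take $R^2=6$. Both have $\mathrm{SNR}\lesssim1$.

### D.1 Proof of Example 7

Take $T_0=T_1=g\log g$. Then $\mathrm{Bias}(T)=g^{-5}$, and the first coordinate contributes $1/N$ to $\mathrm{Var}(T)$. On the other coordinates, $\nu_1=1/N$ and $\nu_0=g/N$, so $V_i=1/N$. Together they contribute another $1/N$. Theorem 1 gives the upper bound.

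For the lower bound, let $\psi:=\prod_t(1-h_{t,0}/g)$. The first coordinate has $\varphi=\psi$. Since the target steps come last, every other coordinate has $c_0=1-\psi$. By Lemma A.2,
$$\mathrm{Risk}\ge\frac{\psi^2}g+\frac{g(1-\psi)^2}{\zeta N}\ge\frac1{2\zeta g}. \qquad∎$$

### D.2 Proof of Theorem 8

Let $\tau^2=g^{-4}$. Take diagonal covariances with five groups of coordinates.

| Group | Size | Eigenvalue $\lambda$ of $H$ | Eigenvalue $\mu$ of $G$ | Entry of $w^*$ |
|---|---|---|---|---|
| 1 | $1$ | $1$ | $1$ | $0$ |
| 2 | $g$ | $g^{-2}$ | $g^{-3}$ | $0$ |
| 3 | $1$ | $g^{-2}$ | $g^{-5}$ | $0$ |
| 4 | $1$ | $g^{-4}$ | $g^{-6}$ | $1$ |
| 5 | $g^3$ | $g^{-4}$ | $0$ | $0$ |

*Upper bound.* Take $T_0=g^2\log g$ and $T_1=g^6\log g$. Then $\mathrm{Bias}(T)\le g^{-8}$.

In groups 1 to 4, the pairs $(N\nu_0,N\nu_1)$ are, within a factor $2$, equal to $(1,g)$, $(g^2,g)$, $(g^2,g^3)$ and $(g^4,g^4)$. In groups 1 to 3, the more precise domain has $a_k\ge\log g$, so $V_i\lesssim\min\{\nu_0,\nu_1\}$. Each of the first four groups thus contributes $O(1/N)$ to $\mathrm{Var}(T)$. Group 5 contributes $g^3(g^{-2}\log g)^2/N\lesssim1/N$. Theorem 1 gives $\mathrm{Risk}\lesssim1/N$.

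*Lower bound.* Let $\varepsilon=1/200$. Suppose that a two-stage schedule, with total weights $(T_0,T_1)$, has $\zeta N\cdot\mathrm{Risk}\le\varepsilon^2g$. Lemma A.2 then gives:

- $c_1\le\varepsilon$ in groups 1 and 3;
- $c_0\le\varepsilon$ in group 2;
- $\varphi\le\varepsilon$ in group 4;
- $c_0\le\varepsilon/g$ in group 5.

By (3), group 5 forces $T_0\le2\varepsilon g^3$. Group 4 then forces $T_1\ge g^6$.

Consider a stage with target weight $X_0$ and source weight $X_1$, and put $a=X_0\lambda+X_1\mu$. The stage multiplies the earlier shares by some $\psi\in[e^{-2a},e^{-a}]$. It splits the remainder $1-\psi\ge a/(1+a)$ in the ratio $X_0\lambda:X_1\mu$. So it adds at least $X_0\lambda/(1+a)$ to $c_0$ and at least $X_1\mu/(1+a)$ to $c_1$.

Apply this to the last stage, which may be empty. Group 1 gives $X_1\le\varepsilon(1+X_0+X_1)$, so $X_1\le1+X_0$. Group 2 then gives $X_0g^{-2}\le2\varepsilon(1+X_0g^{-2})$, so $X_0\le g^2$. Hence in group 3 the last stage has $a\le2$ and $\psi\ge e^{-4}$.

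In group 3, the first stage has $(T_1-X_1)\mu\ge g/2$ and $(T_0-X_0)\lambda\le g/2$. It therefore ends with $c_1\ge1/3$. The final source share in group 3 is at least $e^{-4}/3>\varepsilon$, a contradiction. Thus $\mathrm{Risk}>\varepsilon^2g/(\zeta N)=\varepsilon^2N^{-4/5}/\zeta$. ∎
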